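\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{Network-Proof Institutional Incentives in Evolutionary Game Dynamics at Arbitrary Selection Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A fine that sustains trust in a well-mixed population can fail on a network. We ask which incentives cannot fail on any network. We study stochastic imitation at arbitrary selection intensity, with weighted networks for trading and for learning that may differ from each other. In every matrix game, a resident strategy resists a small random fraction of a given mutant strategy on all networks if and only if three payoff inequalities hold. If they hold, the mutant's fixation probability never exceeds the neutral value. If one fails, then at every positive selection intensity there are undirected networks that raise rare mutants to a frequency close to one. In the symmetric binary trust game, the resulting critical fine is twice the stake, whatever the return on trust. Against two mutant strategies at once, no fine suffices, at any positive selection intensity. Among institutions that compensate the victim out of the fine, up to the payoff of an honest trade, only full compensation protects trust on all networks at all intensities. Finally, on large vertex-transitive graphs of fixed degree with parallel imitation updating, any fine above twice the stake makes trust prevail under rare mutation.
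\end{abstract}

\begin{IEEEkeywords}
Evolutionary dynamics, trust game, institutional incentives, networks, fixation probability, interference.
\end{IEEEkeywords}

\section{Introduction}

Populations of self-interested agents rarely sustain cooperation or trust without help. Two common sources of help are a networked structure and an institution that punishes misconduct \cite{five}. An institution usually knows the payoffs of the transactions that it regulates. It seldom knows who trades with whom, who learns from whom, or how strongly agents respond to payoffs.

Lim and Capraro \cite{LC} showed that this ignorance matters. Using the replicator equation on regular graphs \cite{ON06}, they found that networks and fines are often synergetic in the trust game (TG), but can also interfere: a fine that suffices in a well-mixed population may fail on a graph. They proposed complex networks, stochastic dynamics and other games for further study. Simulations confirm that the effects of structure and incentives on trust are delicate \cite{KCP,LM,Zhang}. This leaves a basic question. How severe can interference be, and which incentives are immune to it?

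The available theory does not answer this question. Stability conditions on regular graphs \cite{ON08}, fixation formulae on arbitrary graphs \cite{Allen,MW} and takeover theorems on lattices \cite{CDP} assume weak selection. At general selection intensity, the outcome on a given graph is hard to compute \cite{IJ}, and exact results concern special structures; see the review \cite{review}. The closest results that cover all networks concern other dynamics. They include the theory of contagion under best responses \cite{Morris}, its extension to games with a third strategy \cite{OT}, and imitation of the best neighbour \cite{AW}.

Here we study the stochastic process itself, without a pair approximation or a weak-selection limit. As in \cite{ONP}, the trading and learning networks may differ. We call a resident strategy \emph{network-proof} if rare, randomly placed mutants stay rare on every network at every selection intensity. Our results are as follows.
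\begin{itemize}
\item In any matrix game, $A$ is network-proof against $B$ if and only if
\begin{equation}
a_{AA}\ge a_{BA},\qquad a_{AA}\ge a_{BB},\qquad a_{AB}\ge a_{BA}
\label{three}
\end{equation}
(Theorems \ref{safe} and \ref{single}). In the TG with a unit stake, protection against each mutant strategy separately requires a fine of exactly $2$ or more.
\item Against a mixture of two mutant strategies, every fine fails on some network, at every positive selection intensity. If the victim can be compensated out of the fine, up to the payoff of an honest trade, then trust is network-proof if and only if the compensation is full (Theorem \ref{trust}).
\item Strict inequalities make mutants lose with high probability on large homogeneous networks of bounded degree, under parallel imitation updating (Theorem \ref{homog}). On vertex-transitive graphs of fixed degree, a fine above $2$ then yields long-run trust under rare mutation (Theorem \ref{longrun}).
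\end{itemize}
The positive results cover the usual case of one graph for both trading and learning. The constructions behind the negative results use weighted, undirected networks in which the two graphs differ.

\section{Model: The Trust Game on Trading and Learning Networks}

We use the symmetric binary TG of \cite{LC}. An investor either invests ($I$) or does not ($N$), and a trustee is either trustworthy ($T$) or untrustworthy ($U$). Without investment, both earn $0$. An honoured investment pays $r\in(0,1)$ to each. An abused investment pays $-1$ to the investor and $1$ to the trustee. A strategy specifies an action in each role, and the payoffs from the two roles are added.

\subsection{Incentives}

The institution fines a trustee $p\ge0$ for abusing an investment. It passes an amount $q$ to the victim, where
\begin{equation}
0\le q\le\min\{p,\,1+r\}.
\label{range}
\end{equation}
The offender is left with $g=1-p$ and the victim with $v=q-1\le r$. The payoff matrix is
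\begin{equation}
[a_{ij}]=\bordermatrix{
 & IT & IU & NT & NU\cr
IT & 2r & v+r & r & v\cr
IU & r+g & v+g & r & v\cr
NT & r & r & 0 & 0\cr
NU & g & g & 0 & 0}.
\label{matrix}
\end{equation}
The model of \cite{LC} is the case $q=0$. Its flat tax cancels from the dynamics. Full compensation, $q=1+r$, is the remedy known in contract law as expectation damages \cite{Shavell}.

\subsection{Evolutionary Game Dynamics}

The following definitions apply to any finite matrix game $[a_{ij}]$. We identify a strategy with the point mass on it, and write $a(i,E)=\sum_j a_{ij}E(j)$ for a distribution $E$.

A \emph{network} on a set $V$ of $N$ agents is a pair of row-stochastic matrices, $M=[m_{xy}]$ for trading and $L=[\ell_{xy}]$ for learning. We say that $x$ \emph{hears} $y$ if $\ell_{xy}>0$. In the state $\xi$, agent $y$ has payoff $\pi_y=\sum_z m_{yz}a_{\xi_y\xi_z}$. When $x$ revises its strategy, it copies $y$ with probability
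\begin{equation}
\frac{\ell_{xy}e^{w\pi_y}}{\sum_z\ell_{xz}e^{w\pi_z}},
\label{update}
\end{equation}
where $w>0$ is the selection intensity. On a single graph, $M$ is uniform on the neighbours. Death--birth updating is then $L=M$. Imitation updating, which underlies \cite{LC}, makes $L$ uniform on the agent and its neighbours. We call a network \emph{undirected} if $M$ and $L$ are obtained by normalising symmetric weights without loops, and the learning graph is connected.

We allow two schedules. In the \emph{asynchronous} schedule, agents revise at the rings of independent rate-one Poisson clocks. In the \emph{parallel} schedule, each agent independently revises with probability $h\in(0,1)$ in each round. Results hold for either schedule unless one is specified.

\subsection{Network-Proof Strategies}

Fix a resident strategy $A$ and a nonempty set $J$ of other strategies, called mutants. Let the initial strategies be independent with law
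\[
\nu=(1-\eps)A+\eps\mu,
\]
where $0<\eps<1$ and $\mu$ is a distribution on $J$. Let $\Phi_w(\eps)$ be the supremum of the expected mutant frequency over all networks, all times and all $\mu$. We say that $A$ is \emph{network-proof against $J$} if
\[
\lim_{\eps\to0}\ \sup_{w>0}\Phi_w(\eps)=0 .
\]
We also write $\rho(j|A)$ for the probability that a single, uniformly placed $j$-player takes over a population of $A$-players. Its neutral value on a connected network is $1/N$.

\section{Invasion and Stability}

\subsection{Stability on Every Network}

Define
\[
\beta=\max_{j\in J}a_{jA},\qquad
\alpha=\max\Big\{\beta,\ \max_{j,l\in J}a_{jl}\Big\},\qquad
\gamma=\min\Big\{a_{AA}-\alpha,\ \min_{j\in J}a_{Aj}-\beta\Big\}.
\]
For $J=\{B\}$, the condition $\gamma\ge0$ is \eqref{three}, and $\gamma>0$ is its strict version.

\begin{theorem}\label{safe}
Let $\gamma\ge0$, and take any network and any $w$. Let $\xi^1,\dots,\xi^K$ be states with strategies in $J\cup\{A\}$ whose sets of mutant agents are pairwise disjoint. Then, for every agent $x$ and time $t$,
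\begin{equation}
\sum_{c=1}^K\Pr\nolimits_{\xi^c}(x\text{ is a mutant at time }t)\le1 .
\label{packing}
\end{equation}
Consequently, $\rho(j|A)\le1/N$ for all $j\in J$, and $\Phi_w(\eps)\le1/\lfloor1/\eps\rfloor$. In particular, $A$ is network-proof against $J$.
\end{theorem}

We compare the game with a symmetric coordination game. For $S\subseteq V$, let $u_y(S)=\beta+(\alpha-\beta)m$, where $m$ is the trading weight that $y$ gives to its own side of the partition $\{S,V\setminus S\}$. Put
\[
Q_x(S)=\frac{\sum_{y\in S}\ell_{xy}e^{wu_y(S)}}{\sum_{y\in V}\ell_{xy}e^{wu_y(S)}} .
\]

\begin{lemma}\label{compare}
(a) $Q_x(S)+Q_x(V\setminus S)=1$, and $Q_x(S)+Q_x(S')\le Q_x(S\cup S')$ for disjoint $S,S'$. In particular, $Q_x$ is increasing.

(b) If $\gamma\ge0$ and the set of mutants is $S$, then a revising agent $x$ copies a mutant with probability at most $Q-(1-e^{-w\gamma})Q(1-Q)$, where $Q=Q_x(S)$.
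\end{lemma}

\begin{IEEEproof}
(a) The identity is immediate. For the inequality, partition $V$ into the blocks $S$, $S'$ and $S''=V\setminus(S\cup S')$. Let $\bar u_y=\beta+(\alpha-\beta)m$, where $m$ is now the trading weight that $y$ gives to its own block. If $R$ is a block, then $u_y(R)=\bar u_y$ for $y\in R$, and $u_y(R)\ge\bar u_y$ for $y\notin R$, because $\alpha\ge\beta$. Hence
\[
Q_x(R)\le\frac{\sum_{y\in R}\ell_{xy}e^{w\bar u_y}}{\sum_{y\in V}\ell_{xy}e^{w\bar u_y}} .
\]
Summing over the three blocks gives $Q_x(S)+Q_x(S')\le1-Q_x(S'')=Q_x(S\cup S')$.

(b) A mutant $y$ has $\pi_y\le u_y(S)$, and a resident $y$ has $\pi_y\ge u_y(S)+\gamma$. With $\theta=e^{-w\gamma}\le1$, the probability is therefore at most $\theta Q/(\theta Q+1-Q)\le Q-(1-\theta)Q(1-Q)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{safe}]
Run the $K$ processes on the same schedule. Suppose that their mutant sets are disjoint and that $x$ revises. By Lemma \ref{compare}, the $K$ probabilities that $x$ copies a mutant sum to at most one. We can thus couple the revisions so that this happens in at most one process. Agents that revise simultaneously use independent randomness. The mutant sets then stay disjoint forever, which proves \eqref{packing}.

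Taking the $N$ states with a single $j$-player gives $N\rho(j|A)\le1$. Next, let $K=\lfloor1/\eps\rfloor$. Independently assign each agent to each of $K$ disjoint classes with probability $\eps$, and to no class otherwise. In $\xi^c$, let class $c$ draw strategies from $\mu$ and let all other agents play $A$. Each $\xi^c$ has law $\nu^N$, so \eqref{packing} gives $\Phi_w(\eps)\le1/K$.
\end{IEEEproof}

The proof is unchanged if the network varies in time independently of the strategies. This covers the Fermi rule, in which a revising agent hears itself and one random neighbour with equal weights. The bound $1/K$ also survives mutation at any rate, if a mutating agent draws its strategy from $\nu$.

\subsection{Homogeneous Networks}

With $\gamma>0$ and enough symmetry, mutants do much worse than neutral ones. A network is \emph{homogeneous} if a transitive group of permutations of $V$ preserves both $M$ and $L$.

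\begin{theorem}\label{homog}
Let $\gamma>0$ and $\eps<1/2$. Consider the parallel schedule on a homogeneous network in which every agent hears itself and every positive entry of $L$ is at least $\ell_0$. There is $c>0$, depending only on the game, $w$, $h$, $\ell_0$ and $\eps$, such that
\[
\Pr\nolimits_{\nu^N}(A\text{ dies out})\le N^{-c},\qquad \rho(j|A)\le2N^{-1-c}\quad(j\in J).
\]
\end{theorem}

We follow the sharp-threshold method of \cite{FK} and use the following inequality \cite{BKKKL,GJN}. Let a monotone event depend on finitely many independent uniform variables and have probability $f\in(0,1)$. Let $I_i$ be the probability that its conditional probability, given all variables but the $i$-th, lies strictly between $0$ and $1$. Then, for an absolute constant $c_0>0$,
\begin{equation}
\sum_iI_i\ge c_0f(1-f)\log\frac1{2\max_iI_i}.
\label{influence}
\end{equation}

\begin{IEEEproof}
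\emph{1) A comparison process.} Put $\psi_x(S)=(1-h)\mathbf 1_{x\in S}+hQ_x(S)$. For $0\le s<1$, let $\psi^s_x(S)=1$ if $\psi_x(S)=1$, and $\psi^s_x(S)=(1-s)\psi_x(S)$ otherwise. By Lemma \ref{compare}(a), $\psi_x^s$ is superadditive on disjoint sets, hence increasing. Set
\[
\eta=\tfrac12h\ell_0e^{-w(\alpha-\beta)},\qquad \delta=\min\{(1-e^{-w\gamma})\eta^2,\ 1-2\eps\}.
\]
If $x$ hears only one side of $\{S,V\setminus S\}$, then $\psi_x(S)\in\{0,1\}$, since $x$ hears itself. Otherwise, $Q_x(S)$ and $1-Q_x(S)$ are at least $\eta/h$, so $\psi_x(S)\in[\eta,1-\eta]$. By Lemma \ref{compare}(b), if the mutant set is $S$, then $x$ is a mutant in the next round with probability at most $\psi^\delta_x(S)$.

Let $U_{x,t}$ be independent and uniform on $[0,1/(1-s)]$. Define
\[
S_0=\{x:U_{x,0}<1/2\},\qquad S_{t+1}=\{x:\psi_x(S_t)=1\text{ or }U_{x,t+1}<\psi_x(S_t)\}.
\]
Given $S_t$, agent $x$ belongs to $S_{t+1}$ with probability $\psi_x^s(S_t)$. Fix a time $T$ and let $f(s)=\Pr(S_T=V)$. This event is decreasing in every $U_{x,t}$. At $s=0$, the sets $S_T$ and $V\setminus S_T$ have the same law. Hence $0<f(s)\le f(0)\le1/2$.

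\emph{2) Decay of $f$.} Fix all variables except $U_i$. The event then either does not depend on $U_i$, or equals $\{U_i<\tau\}$ for some $\tau\in[\eta,1-\eta]$. The latter event has probability $(1-s)\tau$. Only finitely many thresholds occur, so $f$ is a polynomial, and the product rule gives $-f'(s)\ge\eta\sum_iI_i$.

By homogeneity, the $N$ variables of any one round have equal influence. If $\max_iI_i\ge1/(2\sqrt N)$, then $\sum_iI_i\ge\sqrt N/2$. Otherwise we apply \eqref{influence}. In both cases, $\sum_iI_i\ge c_1f\log N$ for an absolute $c_1>0$. Integration gives $f(\delta)\le N^{-c}/2$, where $c=c_1\eta\delta$ does not depend on $T$.

\emph{3) Conclusion.} Take $s=\delta$. Since $\eps\le(1-\delta)/2$, the mutant set of the process started from $\nu^N$ can be kept inside $S_t$. Letting $T\to\infty$ proves the first bound.

For the second, start one process from a single $j$-player at each $x\in S_0$. By superadditivity of $\psi_x^\delta$, their mutant sets can be kept both disjoint and inside $S_t$. Their probabilities of fixation by time $T$ therefore sum to at most $\Pr(S_T=V\mid S_0)$. Averaging over $S_0$ and letting $T\to\infty$ gives $\frac{1-\delta}2N\rho(j|A)\le N^{-c}/2$. As $\delta\le1/4$, the bound follows.
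\end{IEEEproof}

\subsection{Networks that Amplify Mutants}

For the converse results, we build networks that detect a rare mutant and broadcast it. Repeated amplification by small gates is familiar from Boolean circuits \cite{Valiant}. Widely separated edge weights are also used to construct amplifiers of constant selection \cite{PTCN}.

Fix $w$, and consider $m$ \emph{input} agents whose strategies are held at $\omega=(\omega_1,\dots,\omega_m)$. Let $\Omega$ be a set of such vectors. A \emph{signal} assigns a distribution $X(\omega)$ on strategies to each $\omega\in\Omega$.

A \emph{device} is a finite ordered set of further agents. Each of them hears either a single input or some earlier agents. The last agent is the \emph{output}, and the others trade among themselves along symmetric weighted edges. The output has no trading partner yet, which is harmless because nobody hears it. A \emph{sweep} is a time interval in which every agent of the device revises.

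A signal $X$ is \emph{realisable} if, for every $\delta>0$, there are a device and an integer $D$ with the following property. For every $\omega\in\Omega$, every initial state and every fixed realisation of the schedule, the law of the output at any time after $D$ sweeps is within $\delta$ of $X(\omega)$ in total variation. Each coordinate $\omega_i$ is realisable. Since $\Omega$ is finite, so is any pointwise limit of realisable signals.

\begin{lemma}\label{ops}
The following operations give realisable signals.

(a) \emph{Selection.} Let $Z$ and $E$ be convex combinations of realisable signals, with coefficients independent of $\omega$. For $n\ge1$, define
\[
Z[E]^n(i)\ \propto\ Z(i)\,e^{nw\,a(i,E)} .
\]
Its limit $Z[E]^\infty$ is $Z$ conditioned on the best replies to $E$ within the support of $Z$.

(b) \emph{Duel.} Draw $y_1,y_2,e_1,e_2$ independently from four realisable signals, and fix $\lambda>0$. Return $y_2$ rather than $y_1$ with odds $\lambda\exp\{w(a_{y_2e_2}-a_{y_1e_1})\}$. One may instead take $e_1=y_2$ and $e_2=y_1$, which we call a direct duel.
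\end{lemma}

\begin{IEEEproof}
Disjoint devices on the same inputs evolve independently, given $\omega$, the initial state and the schedule. Adding trading edges between their outputs does not alter their evolution.

(a) By iteration, it suffices to treat $n=1$. Write $Z=\sum_i\lambda_iY_i$ and $E=\sum_j\mu_jE_j$ with positive coefficients. Take $K$ copies of a device for each $Y_i$, and call their outputs speakers. Take $K$ copies of a device for each $E_j$, and join each of their outputs to every speaker by a trading edge of weight $\mu_j$. Add a new output that hears each speaker for $Y_i$ with weight $\lambda_i/K$. After one extra sweep, its latest revision has occurred when all these devices were accurate. As $K$ grows and their errors shrink, the law of large numbers and \eqref{update} show that its law tends to $Z[E]^1$.

(b) Take a device for each draw. Let the output for $y_i$ trade only with that for $e_i$. Add a new output that hears $y_1$ and $y_2$ with weights in the ratio $1:\lambda$.
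\end{IEEEproof}

\begin{lemma}\label{network}
Fix $w$, the initial law $\nu$ and a mutant strategy $j$.

(a) Suppose that $\nu^m(\Omega)\ge1-\delta$ and that a realisable signal gives $j$ probability at least $1-\delta$ throughout $\Omega$. Then, on some undirected network, the expected frequency of $j$ exceeds $1-3\delta$ at some time.

(b) Suppose that the constant signal $j$ is realisable on sets $\Omega$ of probability arbitrarily close to one. Suppose also that $a_{lj}>a_{Aj}$ for every $l$ in the support of $\mu$. Then there are undirected networks on which $A$ dies out with probability arbitrarily close to one.
\end{lemma}

\begin{IEEEproof}
Give each input a mate, and let the two hear and trade with only each other. They agree permanently as soon as one revises without the other. Whose strategy survives depends only on the schedule, so the settled inputs have law $\nu^m$.

(a) Attach a device with error $\delta/2$, and many followers that hear and trade with only its output. With enough followers, the expected frequency of $j$ at a large fixed time exceeds $1-3\delta$.

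Trading is already symmetric. To symmetrise learning, give weight $1$ to the edge in each input pair. Number the other agents $1,2,\dots$ so that each hears only inputs and earlier agents. If $x$ has number $i$ and hears $y$, give the undirected edge $xy$ weight $\zeta^i\ell_{xy}$. Finally, add $\zeta^N$ to the weight of every pair of distinct agents. As $\zeta\to0$, the normalised weights converge to $L$. Probabilities over a finite time are continuous in $L$, so a small $\zeta$ suffices.

(b) Choose $\kappa,\delta>0$ such that every mutant in the support of $\mu$ earns at least $\kappa$ more than $A$ against any distribution with mass at least $1-2\delta$ on $j$. Fix $\Omega$ of probability close to one and a device with error $\delta/2$. Choose $t_1$ so that the inputs have settled by then with probability close to one. Choose $t_0$ so that the device completes its $D$ sweeps in $(t_1,t_0]$ with probability at least $1-\delta/2$.

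Attach $K$ copies of the device. Add a \emph{core} of $n$ agents that hear one another equally and trade equally with the $K$ outputs. Given the inputs, the copies are independent and are unaffected by the core. Suppose that the inputs have settled in $\Omega$ by $t_1$, and fix $T>t_0$. With probability tending to one as $K\to\infty$, at least a fraction $1-2\delta$ of the outputs play $j$ throughout $[t_0,T]$. In continuous time, this follows from the law of large numbers on a fine time grid, since few outputs revise between consecutive grid points.

For large $n$, with high probability, a fixed positive fraction of the core are mutants that have not revised by $t_0$. During $[t_0,T]$, the core's mutants dominate those of the process on a clique with constant relative fitness $e^{w\kappa}$. In that process, the mutant frequency comes arbitrarily close to one in bounded time as $n\to\infty$, by the law of large numbers. The frequency is also a submartingale, so the fixation probability tends to one. Choosing $n$, then $T$, then $K$, we make the core free of $A$ at time $T$ with probability close to one.

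Symmetrise as in (a), but give the edges inside the core weight $W$. First take $W=\infty$, meaning that the core hears only itself, and choose $\zeta$ small enough to preserve the last conclusion. Every other agent now hears the core. If the core is free of $A$, then $A$ dies out almost surely. Hence $A$ is extinct by some finite time with probability close to one. By continuity, this remains true for large finite $W$.
\end{IEEEproof}

Below, $Z_0=\frac1m\sum_i\omega_i$ denotes the empirical distribution of the inputs.

\subsection{1-Morphic Invasions}

Against a single mutant strategy, there is nothing between the bound of Theorem \ref{safe} and complete failure.

\begin{theorem}\label{single}
In any matrix game, $A$ is network-proof against $\{B\}$ if and only if \eqref{three} holds. If \eqref{three} fails, then $\Phi_w(\eps)=1$ for every $w>0$ and all sufficiently small $\eps$, even when the supremum is restricted to undirected networks.
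\end{theorem}

\begin{IEEEproof}
Sufficiency is Theorem \ref{safe}. There are three ways for \eqref{three} to fail.

\emph{Case $a_{BA}>a_{AA}$.} For small $\eps$, $B$ is the strictly better reply to any distribution in which it has mass at most $2\eps$. Let $\Omega$ be the set where $0<Z_0(B)\le2\eps$. Its probability tends to one as $m\to\infty$. On $\Omega$ we have $Z_0[Z_0]^\infty=B$, and Lemma \ref{network}(a) applies.

\emph{Case $a_{BA}>a_{AB}$.} Here $\eps\in(0,1)$ is arbitrary. Let $\Omega$ be the set where $B$ occurs. The signal $Z_0[Z_0]^1$ gives $B$ positive probability. A direct duel of a signal with itself, with $\lambda=1$, changes this probability from $z$ to $z+(2s-1)z(1-z)$, where $s=1/(1+e^{-w(a_{BA}-a_{AB})})>1/2$. The iterates converge to one. Thus the constant signal $B$ is realisable, and Lemma \ref{network}(a) applies.

\emph{Case $a_{BB}>a_{AA}$.} We use selection between small groups, as in \cite{TN,Allen}. Take $n$ pairs. Each agent trades only with its mate, and has learning weight $1$ to its mate and $\zeta$ to every other agent. As $\zeta\to0$, the pairs first settle independently with law $\nu$. Thereafter, a strategy copied into a pair takes that pair over with probability $1/2$. With $b$ pairs of type $B$, the rates of $b\to b\pm1$ are proportional to $b(n-b)e^{\pm w(a_{BB}-a_{AA})}$. By the gambler's ruin formula, $B$ fixes with limiting probability at least $1-e^{-2w(a_{BB}-a_{AA})b}$. Initially $b$ is binomial with parameters $n$ and $\eps$, so this tends to one as $n\to\infty$.
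\end{IEEEproof}

\subsection{2-Morphic Invasions in the Trust Game}

Two mutant strategies that are harmless separately can destroy trust together.

\begin{theorem}\label{trust}
Consider the game \eqref{matrix} with $p,q$ as in \eqref{range}.

(a) $IT$ is network-proof against each of $\{IU\}$, $\{NT\}$ and $\{NU\}$ if and only if $p+q\ge2$.

(b) $IT$ is network-proof against $\{IU,NT,NU\}$ if and only if $q=1+r$. For $q<1+r$, we have $\sup_w\Phi_w(\eps)=1$ for every $\eps\in(0,1)$, even over undirected networks.

(c) Let $q<1-r$, which includes $q=0$. For every $p$, every $w>0$ and every $\eps\in(0,1)$, there are undirected networks on which an initial density $\eps$ of mutants from $\{NT,NU\}$ eliminates all investors with probability arbitrarily close to one.
\end{theorem}

\begin{IEEEproof}
For $B=NT$, \eqref{three} always holds. For $B=IU$ and $B=NU$, its last inequality is $v\ge g$, that is, $p+q\ge2$. Since $v\le r$, this implies the other two inequalities. Theorem \ref{single} gives (a).

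If $q=1+r$, then $v=r$ and $g<0$. For $J=\{IU,NT,NU\}$ we get $\alpha=\beta=r$ and $\gamma=0$. Theorem \ref{safe} gives sufficiency in (b).

If $g>v$, the second case in the proof of Theorem \ref{single} realises the constant signal $NU$ with $\mu=NU$. Lemma \ref{network} then gives the rest of (b), and also (c), where $a_{NU,NU}=0>v$. We may therefore assume $g\le v$. Take $\mu=(NT+NU)/2$. Let $m$ be even, and let $\Omega\subseteq\{IT,NT,NU\}^m$ be the set where $IT$ occurs and $(\omega_{2i-1},\omega_{2i})=(NU,NT)$ for some $i$. Its probability tends to one as $m\to\infty$.

\emph{1) A preliminary operation.} Let $X,Y$ be realisable signals whose values are pure strategies. Define $X\wedge Y$ to be $IT$ if either is $IT$, and $X$ otherwise. Then
\[
X\wedge Y=\lim_{\lambda\to0}\big((1-\lambda)X+\lambda Y\big)\big[(X+Y)/2\big]^\infty .
\]
Indeed, $IT$ beats $NT$ against their equal mixture, since $3r/2>r/2$. It beats $NU$ against their equal mixture, since $(2r+v)/2>g/2$. If neither signal is $IT$, all payoffs are zero. Thus $X\wedge Y$ is realisable, and so is the constant signal $IT=\omega_1\wedge\dots\wedge\omega_m$.

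\emph{2) Necessity in (b).} Here $v<r$. Put $F_i=\omega_{2i-1}\wedge\omega_{2i}$ and $C_i=\omega_{2i}\wedge\omega_{2i-1}$. Either both are $IT$ or neither invests. Starting from $Y_0=IT$, define $Y_i$ by a duel with $\lambda=e^{-w(r-v)/2}$. The incumbent $y_1$ is drawn from $Y_{i-1}$, with partner $F_i$. The challenger $y_2$ is $C_i$, with a partner drawn from $Y_{i-1}$. As $w\to\infty$, the outcomes are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$Y_{i-1}$ & $(F_i,C_i)$ & incumbent's payoff & challenger's payoff & $Y_i$\\ \hline
$IT$ & $(IT,IT)$ & $2r$ & $2r$ & $IT$\\
$IT$ & $(NT,NT)$ & $r$ & $r$ & $IT$\\
$IT$ & $(NT,NU)$ or $(NU,NU)$ & $r$ or $v$ & $g$ & $IT$\\
$IT$ & $(NU,NT)$ & $v$ & $r$ & $NT$\\
$NT$ & $(IT,IT)$ & $r$ & $r$ & $NT$\\
$NT$ & neither invests & $0$ & $0$ & $NT$
\end{tabular}
\end{center}
The challenger's odds are $1/\lambda$ in the fourth row and at most $\lambda$ in the others. Each duel uses only two draws from $Y_{i-1}$, so an error probability $e$ becomes at most $2e+\lambda$. For fixed $m$, it follows that $Y_{m/2}\to NT$ on $\Omega$ as $w\to\infty$. Lemma \ref{network}(a) completes (b).

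\emph{3) Proof of (c).} Now $w$ is fixed and $v<-r$. The signal
\[
U_i=\big((\omega_i+IT)/2\big)[\omega_i]^\infty
\]
equals $NU$ if $\omega_i=NU$, and $IT$ otherwise. Let $U,U'$ be any realisable signals with values in $\{IT,NU\}$. We construct a signal $U\vee U'$ that equals $NU$ if at least one of them does, and $IT$ otherwise.

Against $(NU+IT)/2$, the strategies $IT$, $NT$ and $NU$ earn $(2r+v)/2$, $r/2$ and $g/2$, so $NT$ is the unique best reply. Since $Z_0$ contains all three strategies, the signal
\[
Y'=Z_0\big[(U'+IT)/2\big]^\infty
\]
equals $NT$ if $U'=NU$, and $IT$ otherwise. Choose $\theta$ with $r<\theta<-v$, and set
\[
P=\lim_{n\to\infty}\left(\frac{e^{-nw\theta}\,U+Y'}{e^{-nw\theta}+1}\right)[U]^n .
\]
If $(U,U')=(NU,IT)$, the odds of $NU$ against $IT$ are $e^{nw(-v-\theta)}\to\infty$, so $P=NU$. If $(U,U')=(IT,NU)$, the odds of $IT$ against $NT$ are $e^{nw(r-\theta)}\to0$, so $P=NT$. The limit also exists when $U=U'$: it is $IT$ if both are $IT$, and $NT$ if both are $NU$.

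Define $P'$ by exchanging $U$ and $U'$, and put
\[
U\vee U'=\big((U+U')/2\big)\big[(P+P')/2\big]^\infty .
\]
If $U=U'$, this is their common value. Otherwise $(P+P')/2=(NT+NU)/2$, against which $NU$ earns $0$ and $IT$ earns $(r+v)/2<0$. The result is then $NU$, as required.

Hence $U_1\vee\dots\vee U_m$ is the constant signal $NU$ on $\Omega$. Against $NU$, both mutants earn $0$ and $IT$ earns $v<0$. Lemma \ref{network}(b) completes (c).
\end{IEEEproof}

\subsection{Long-Run Trust}

When mutations are rare, mutants arrive one at a time, and the attack above is unavailable. The population moves between monomorphic states, from $i$ to $j$ at a rate proportional to $\rho(j|i)$ \cite{FI}. Let $\sigma$ be the stationary distribution of this four-state chain. Lim and Capraro described a route to trust by neutral drift from $NU$ to $NT$, followed by an invasion of $IT$. We show that this route works at every selection intensity, with a fine that does not depend on the degree.

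\begin{theorem}\label{longrun}
Consider imitation updating with the parallel schedule on a connected vertex-transitive graph of degree $k\ge2$. If \eqref{range} holds and $p+q>2$, then $\sigma_{IT}\ge1-CN^{-c}$ for every $w>0$. The constants $C,c>0$ depend only on $r,p,q,w,h$ and $k$.
\end{theorem}

\begin{IEEEproof}
For the resident $IT$, both $IU$ and $NU$ have $\gamma>0$. Theorem \ref{homog} bounds their fixation probabilities by $2N^{-1-c}$. The mutant $NT$ has $\gamma=0$ and needs a separate argument.

\emph{1) $IT$ against $NT$.} Let $Z$ count the $NT$-players. Call an agent \emph{mixed} if it hears both strategies. Call it \emph{good} if it is mixed and has a neighbour with its own strategy. Let $D$ and $G$ count the mixed and good agents, and let primes denote later rounds.

Every $NT$-player earns at most $r$, and every $IT$-player at least $r$. The payoff of a good agent differs from $r$ by at least $r/k$. Thus each agent copies $NT$ with at most the neutral probability, and a good agent with a probability smaller by a fixed amount. Since the graph is regular, $\Ex Z'\le Z-c_1G$. Only mixed agents can change, and they do so independently. Hoeffding's lemma gives, for $\theta>0$,
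\begin{equation}
\Ex e^{\theta Z'}\le\exp(\theta Z-\theta c_1G+\theta^2D/8).
\label{hoeff}
\end{equation}
Moreover, $D'\le(k+1)D$.

Let $x$ be mixed. If $x$ or a neighbour is good, that agent stays good when it and its neighbours keep their strategies. Otherwise, take any neighbour $y$. It becomes good when $x$ copies it while $y$ and its other neighbours keep their strategies. Either event has probability bounded below and depends only on revisions within distance two of $x$. We can choose at least $D/(k+1)^4$ mixed agents at mutual distances of five or more. Their events are independent and give distinct good agents. Hence $\Ex e^{-2\theta c_1G'}\le e^{-2c_2\theta D}$ for $\theta\le1$ and some $c_2>0$.

Using \eqref{hoeff} twice, with the Cauchy--Schwarz inequality, we obtain
\[
\Ex e^{\theta Z''}\le e^{\theta^2(k+1)D/8}\big(\Ex e^{2\theta Z'}\big)^{1/2}\big(\Ex e^{-2\theta c_1G'}\big)^{1/2}
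\le\exp\big(\theta Z+\theta^2(k+3)D/8-c_2\theta D\big).
\]
For a small fixed $\theta$, $e^{\theta Z}$ is therefore a supermartingale along even rounds. So $NT$ fixes with probability at most $e^{-\theta(N-Z)}$. One of the two strategies fixes almost surely, and thus
\[
\rho(NT|IT)\le e^{-\theta(N-1)},\qquad\rho(IT|NT)\ge1-e^{-\theta}.
\]

\emph{2) The stationary distribution.} The total rate of leaving $IT$ is now $R=O(N^{-1-c})$. In a population of $IT$ and $IU$, the former earns at least $r+v$ and the latter at most $r+g<r+v$. The number of $IT$-players is a submartingale, so $\rho(IT|IU)\ge1/N$. By neutrality, $\rho(NT|NU)=1/N$. Balance of flows at $IT$ and at $NT$ gives
\[
(1-e^{-\theta})\sigma_{NT}+\sigma_{IU}/N\le R,\qquad\sigma_{NU}/N\le3\sigma_{NT}.
\]
Hence $\sigma_{NT}+\sigma_{IU}+\sigma_{NU}=O(NR)=O(N^{-c})$.
\end{IEEEproof}

\section{Interference and Synergy}

In the replicator equation used in \cite{LC}, a rare mutant $B$ grows at the rate
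\[
(a_{BA}-a_{AA})+\frac{a_{BB}-a_{AA}}{k-2}+\frac{3(a_{BA}-a_{AB})}{(k+3)(k-2)} .
\]
The three terms express individual gain, collective gain and relative advantage, or spite \cite{Schaffer}. Theorem \ref{single} shows that a network can make any one of them decisive. Theorem \ref{safe} shows that, when none is positive, neither complex structure nor strong selection lets a single mutant strategy spread.

Synergy can therefore be complete. Since $2r>0$, the third case of Theorem \ref{single} gives networks on which rare $IT$-players replace $NU$ with no incentive at all. Interference can be complete as well. A fine above $1-r$ stabilises trust in a well-mixed population, and the local stability thresholds in \cite{LC} are below $4/3$ for all $k\ge3$. Over all networks, the threshold is $2$ against one mutant strategy and infinite against two.

The last effect cannot be seen by linearising the replicator equation, where rare mutants do not interact. In our construction, $NT$ shields $NU$ from the fine, while $NU$ makes investing unprofitable. The offenders who pay the fine are almost never imitated, but their victims' low payoffs are observed. Raising the fine does not change this. Full compensation does, because it removes the victim's loss.

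Several questions remain. Our failure constructions separate trading from learning. On a single graph, $p=2$ is still the exact threshold for the bound $\rho\le1/N$ to hold universally under imitation updating with $q=0$, since the bound fails on a single edge when $p<2$. We have not determined the fine that prevents large outbreaks on every single graph. For $1-r\le q<1+r$, our mixed invasion needs strong selection and need not be permanent, so the compensation required at a given $w$ is also open. Finally, it would be useful to extend Theorems \ref{homog} and \ref{longrun} to the asynchronous schedule.

\end{document}
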